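# Bounding the Size of Labeled Tableaus for Modal Dependence Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the smallest closed tableaus can be in the labeled calculi of Sano and Virtema for modal dependence logic ($\mathcal{MDL}$) and extended modal dependence logic ($\mathcal{EMDL}$). For valid formulas of length $n$ the worst case is $2^{2^{2^{2^{n\pm O(1)}}}}$. It is reached at modal depth two, and it is exactly one exponential lower at depth at most one. We also prove fourfold exponential lower bounds for two kinds of sound modifications of the calculi: those in which the size of a new label is an arbitrary function of the formula it labels, and those in which one label size is determined efficiently from the formula to be proved.

## 1 Introduction

Whether one quantity determines another cannot be seen from a single observation. The *modal dependence logic* ($\mathcal{MDL}$) of Väänänen [14] therefore evaluates formulas on sets of worlds, called teams. It adds to modal logic ($\mathcal{ML}$) atoms $\mathrm{dep}(p_1,\dots,p_n,q)$, which hold in a team when worlds that agree on $p_1,\dots,p_n$ also agree on $q$. The *extended modal dependence logic* ($\mathcal{EMDL}$) of Ebbing et al. [5] admits $\mathcal{ML}$-formulas as arguments of these atoms. Both logics translate into modal logic with intuitionistic disjunction, which we write as $\mathcal{ML}(\sqcup)$.

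Sano and Virtema [12] gave Hilbert-style calculi and terminating labeled tableau calculi for the three logics. A label is a finite set of indices that stands for a team. The sizes of the labels come from a coherence theorem of Hella et al. [7] and can be doubly exponential. The termination theorem states no bound on the size of a tableau. Hannula [6] has since shown that validity for $\mathcal{MDL}$ and $\mathcal{EMDL}$ is NEXPTIME-complete. Related labeled calculi have been developed for bounded inquisitive logics [10] and propositional team logics [1], and for recent work on coherence see [2].

In this paper we show that the smallest closed tableau for a valid $\mathcal{MDL}$-formula can have fourfold exponential size, and we prove a matching upper bound. Three exponentials are to be expected, since a label with $t$ elements can be split in $2^t$ ways. The fourth comes from our main construction: a fixed instance of the law of excluded middle, of modal depth two, needs $2^{2^{\Omega(t^{1/3})}}$ branches when new labels have $t$ elements. At modal depth one this extra exponential does not occur. Our hard formulas are padded versions of that instance, so one might hope to avoid them by estimating label sizes more carefully. We show that no sound estimate removes the fourth exponential if, as in [12], it depends only on the formula being labeled. Nor does an efficiently determined estimate that assigns one label size to the whole tableau.

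We know of no earlier lower bound for these calculi. The closest work in spirit is D'Agostino's comparison of classical tableaus with truth tables [4]. We count branches as in the Prover–Delayer game of Pudlák and Impagliazzo [11], and our strategy uses the rebuilding schedule of Bentley and Saxe [3].

Section 2 recalls the logics and the calculi. Section 3 determines the size of the smallest closed tableaus, and Section 4 treats other choices of label sizes.

## 2 Preliminaries

Put $\exp_0(x):=x$ and $\exp_{k+1}(x):=2^{\exp_k(x)}$. Formulas are in negation normal form. For $\chi\in\mathcal{ML}$, we write $\chi^\top$ for $\chi$ and $\chi^\bot$ for the negation normal form of $\neg\chi$. The length $|\varphi|$ counts occurrences of proposition symbols, binary connectives, modalities and the symbol $\mathrm{dep}$. Modalities inside dependence atoms count toward modal depth.

### 2.1 Modal logics with team semantics

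Formulas of $\mathcal{ML}$ are built from literals by $\wedge,\vee,\Diamond,\Box$. The logic $\mathcal{ML}(\sqcup)$ adds the binary connective $\sqcup$. The logic $\mathcal{EMDL}$ instead adds atoms $\mathrm{dep}(\chi_1,\dots,\chi_a,\chi_0)$ with $\chi_0,\dots,\chi_a\in\mathcal{ML}$, and in $\mathcal{MDL}$ these arguments must be proposition symbols. Throughout, $\mathcal L$ is one of $\mathcal{ML}(\sqcup)$, $\mathcal{MDL}$ and $\mathcal{EMDL}$.

Let $\mathrm K=(W,R,V)$ be a Kripke model, $T\subseteq W$ a team, and $R[T]$ the set of successors of members of $T$. The team $T$ satisfies

- a literal, if all its members do;
- $\varphi\wedge\chi$, if it satisfies both formulas, and $\varphi\sqcup\chi$, if it satisfies at least one;
- $\varphi\vee\chi$, if it is the union of a team satisfying $\varphi$ and a team satisfying $\chi$;
- $\Box\varphi$, if $R[T]$ satisfies $\varphi$;
- $\Diamond\varphi$, if $\varphi$ is satisfied by some $T'\subseteq R[T]$ that contains a successor of each member of $T$;
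- $\mathrm{dep}(\chi_1,\dots,\chi_a,\chi_0)$, if any two members that agree on $\chi_1,\dots,\chi_a$ agree on $\chi_0$.

We write $\mathrm K,T\models\varphi$ for satisfaction. A formula is *valid* if all teams of all models satisfy it.

**Definition 1.** A *selection* $\sigma$ for $\varphi$ chooses a disjunct for each occurrence of $\sqcup$, and a function $f:\{\top,\bot\}^a\to\{\top,\bot\}$ for each occurrence of an atom $\mathrm{dep}(\chi_1,\dots,\chi_a,\chi_0)$. The *resolution* $\varphi^\sigma\in\mathcal{ML}$ is obtained by keeping the chosen disjuncts and replacing each atom by
$$\bigvee_{\vec c\in\{\top,\bot\}^a}\big(\chi_1^{c_1}\wedge\dots\wedge\chi_a^{c_a}\wedge\chi_0^{f(\vec c)}\big).$$
The *rank* $\mathrm{rk}(\varphi)$ counts $1$ for each occurrence of $\sqcup$ and $2^a$ for each occurrence of a dependence atom with $a+1$ arguments.

A selection restricts to occurrences of subformulas, and $\chi^\sigma=\chi$ for $\chi\in\mathcal{ML}$. The following facts are standard.

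**Proposition 1 ([13, 15]; see also [6, Sections 2 and 3]).**

1. *A team satisfies an $\mathcal{ML}$-formula iff each of its worlds does.*
2. *A team satisfies $\varphi\in\mathcal L$ iff it satisfies some resolution of $\varphi$. In particular, satisfaction passes to subteams.*
3. *A formula $\varphi\in\mathcal L$ is valid iff some resolution of $\varphi$ is valid.*

### 2.2 Labeled tableaus

A *label* is a finite set of natural numbers, called *indices*. Tableaus contain labeled formulas $X:\varphi$, read as "$X$ falsifies $\varphi$", and accessibility formulas $i\mathsf Rj$. Applying a rule to a premise on an open branch extends the branch once for each *alternative* listed below.

| Rule | Premise | Alternatives |
|---|---|---|
| (Prop) | $X:\ell$, with $\ell$ a literal | for each $i\in X$: $\{i\}:\ell$ |
| ($\wedge$) | $X:\varphi\wedge\chi$ | left: $X:\varphi$; right: $X:\chi$ |
| ($\vee$) | $X:\varphi\vee\chi$, with a chosen $Y\subseteq X$ | left: $Y:\varphi$; right: $X\setminus Y:\chi$ |
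| ($\sqcup$) | $X:\varphi\sqcup\chi$ | one, consisting of $X:\varphi$ and $X:\chi$ |
| ($\Diamond$) | $X:\Diamond\varphi$, with a chosen $i\mathsf Rj_i$ on the branch for each $i\in X$ | one: $\{j_i\mid i\in X\}:\varphi$ |
| ($\Box$) | $X:\Box\varphi$, with a set $Y$ of fresh indices | for each $g:Y\to X$: $Y:\varphi$ and all $g(j)\mathsf Rj$ |
| (Split) | $X:\delta$, with $\delta$ a dependence atom | for each two-element $Y\subseteq X$: $Y:\delta$ |
| (dep) | $\{i,j\}:\mathrm{dep}(\chi_1,\dots,\chi_a,\chi_0)$ | for each $\vec c\in\{\top,\bot\}^a$: $\{i,j\}:\chi_0$, $\{i,j\}:\chi_0^\bot$, and $\{i\}:\chi_l^{c_l}$, $\{j\}:\chi_l^{c_l}$ for $1\le l\le a$ |

A branch is *closed* if it contains an empty label, a dependence atom with a singleton label, or both $\{i\}:p$ and $\{i\}:\neg p$. Otherwise it is *open*. We follow the arXiv version of [12], except that the last condition is printed there for arbitrary labels. It has to be restricted to singletons, since otherwise $p\sqcup\neg p$ would be provable.

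A *free tableau for* $\varphi$ is a finite tree grown by these rules from a root $\alpha:\varphi$, where $\alpha$ and the sets of fresh indices are arbitrary nonempty sets. It is *closed* if all its branches are, and its *size* is its number of nodes.

A *tableau* also avoids redundancy. No formula is repeated on a branch, ($\Box$) is applied at most once to each premise on a branch, and a rule instance is skipped if one of its alternatives is already on the branch. An open branch is *saturated* if these restrictions allow no further application.

In the calculus $\mathbf T_{\mathcal L}$, a tableau for $\varphi$ has a root label of size $2^{\mathrm{rk}(\varphi)}$, and ($\Box$) introduces $2^{\mathrm{rk}(\chi)}$ indices for $\Box\chi$. This calculus is sound and complete [12].

## 3 Smallest closed tableaus for $\mathcal{ML}(\sqcup)$, $\mathcal{MDL}$, and $\mathcal{EMDL}$

We first bound the size of all tableaus and improve the bound for the smallest closed tableaus at modal depth at most one. We then show that both bounds are attained.

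### 3.1 Upper bounds

A *model of the frame* of a branch $\mathcal B$ has the indices of $\mathcal B$ as its worlds and the accessibility formulas of $\mathcal B$ as its relation. It is a *completion* of $\mathcal B$ if $i$ falsifies $\ell$ whenever $\ell$ is a literal and $\{i\}:\ell$ is on $\mathcal B$. Every open branch has a completion.

**Lemma 1.** *Let $\mathrm K$ be a model of the frame of an open branch $\mathcal B$. Let $X:\chi$ be on $\mathcal B$ and let $\mathrm K,X\models\chi^\sigma$. Assume that $\chi$ does not begin with $\Box$, and that $|X|>1$ if $\chi$ is a literal. Then there is a rule instance with premise $X:\chi$ each alternative of which contains some $Y:\chi'$ such that $\mathrm K,Y\models\chi'^\sigma$ and $(|\chi'|,|Y|)$ is lexicographically smaller than $(|\chi|,|X|)$.*

*Proof.* For (Prop), ($\wedge$), ($\sqcup$), and (Split) with $|X|>2$, this is immediate from Proposition 1. For $\chi_1\vee\chi_2$, let $Y$ consist of the indices in $X$ that satisfy $\chi_1^\sigma$. For $\Diamond\chi_1$, choose for each $i\in X$ a successor that satisfies $\chi_1^\sigma$. For (dep), suppose that every formula of some alternative is falsified by its label. Then $i$ and $j$ agree on $\chi_1,\dots,\chi_a$ and disagree on $\chi_0$, although $X$ satisfies the atom. ∎

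The next lemma is proved in [12] for $\mathbf T_{\mathcal L}$. We need it for arbitrary label sizes.

**Lemma 2.** *If $\mathrm K$ is a completion of a saturated open branch $\mathcal B$, then $\mathrm K,X\not\models\chi$ for every $X:\chi$ on $\mathcal B$.*

*Proof.* Take a counterexample with $(|\chi|,|X|)$ least. It is not a literal with a singleton label, since $\mathrm K$ is a completion. If $\chi=\Box\chi'$, then $\mathcal B$ contains $Y:\chi'$ with $Y\subseteq R[X]$, a smaller counterexample. In the remaining cases Lemma 1 and saturation give a smaller counterexample. ∎

**Lemma 3.** *Let $\varphi$ have length $n$ and modal depth $d$. If the root label and all sets of fresh indices in a tableau for $\varphi$ have at most $t$ elements, then the tableau has size at most $\exp_2\big(O(n(2t)^{d+2})\big)$.*

*Proof.* All labels have at most $t$ elements. At most $2n$ formulas occur, namely subformulas of $\varphi$ and the formulas $\chi^\bot$ for its $\mathcal{ML}$-subformulas $\chi$.

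Fix a branch, and let the *level* of an index be its distance from the root label. Levels are at most $d$, and the elements of a label have the same level. If $w_l$ indices have level $l$, there are at most $2n(w_l+1)^t$ labeled formulas of that level. Hence $w_{l+1}\le 2nt(w_l+1)^t$. With $u:=2nt+1$, induction gives $w_l+1\le u^{(t+1)^l}$.

There is at most one accessibility formula per index, so the branch has at most $L:=(d+1)u^{(t+1)^{d+1}}$ nodes. Every rule has at most $B:=(t+1)^{t+n}$ alternatives. The size is thus at most $B^L$, which is within the stated bound. ∎

**Lemma 4.** *Let $\varphi\in\mathcal L$ be valid and of modal depth at most one, and put $n:=|\varphi|$ and $t:=2^{\mathrm{rk}(\varphi)}$. Then $\varphi$ has a closed tableau in $\mathbf T_{\mathcal L}$ of size $2^{(nt)^{O(1)}}$.*

*Proof.* Fix $\sigma$ such that $\varphi^\sigma$ is valid. Suppose that $X:\chi$ is on an open branch with a completion $\mathrm K$ such that $\mathrm K,X\models\chi^\sigma$. A *descent* from $X:\chi$ applies Lemma 1 repeatedly with this $\mathrm K$, and continues on each resulting branch from the formula that the lemma provides. If an alternative is already present, the descent passes to it without applying the rule. After at most $n+1$ steps one of three things has happened:

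- the branch is closed;
- we have reached a literal $\{i\}:\ell$ with $\ell$ true at $i$ in $\mathrm K$, so that $\{i\}:\ell$ is new;
- we have reached $Y:\Box\chi'$ with $\mathrm K,Y\models\Box\chi'^\sigma$.

Consider the pairs $(i,\Box\chi)$ where $i$ is in the root label, and $\Box\chi$ is an occurrence in $\varphi$ or the dual of an occurrence of a $\Diamond$-formula inside a dependence atom. There are at most $nt$ pairs. Call a pair *settled* if $i$ falsifies $\Box\chi^\sigma$ in every completion of the current branch. Since $\chi$ has no modalities, a settled pair stays settled.

We extend each open branch in rounds. A round takes any completion $\mathrm K$ and descends from the root. If the descent ends at $Y:\Box\chi$, we apply ($\Box$) unless this has already been done. The branch now contains $Z:\chi$ with $Z\subseteq R[Y]$. As long as some completion satisfies $\chi^\sigma$ on $Z$, we descend from $Z:\chi$ using such a completion. Each of these descents closes the branch or adds a new literal with a singleton label.

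If this stops on an open branch, then some $j\in Z$ falsifies $\chi^\sigma$ in every completion, because the valuations at different indices can be chosen independently. For the predecessor $i\in Y$ of $j$, the pair $(i,\Box\chi)$ is now settled. It was not settled before the round, as $\mathrm K$ shows.

Thus ($\Box$) is applied at most $nt+1$ times on a branch. A branch therefore has $O(nt^2)$ indices, $O(n^2t^2)$ literals with singleton labels, $O(n^2t^2)$ descents and $O(n^3t^2)$ rule applications. Since a round can be started on every open branch, all branches close. Each application has at most $(t+1)^{t+n}$ alternatives of $O(n+t)$ nodes each, and the bound follows. ∎

### 3.2 A hard instance of excluded middle

For the rest of the paper, put
$$\psi:=(\Box p\vee\Diamond q)\vee\Diamond r,\qquad \theta:=\Box\psi\vee\Diamond\psi^\bot .$$
Thus $\psi^\bot=(\Diamond\neg p\wedge\Box\neg q)\wedge\Box\neg r$, and $\theta$ is valid.

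The truth value of $\psi$ at a world can change twice as successors are added. It is true when there are none, it can be made false by a $\neg p$-successor, and it becomes true again when a $q$- or $r$-successor is added. We use this to keep moving the indices that witness a formula $X:\psi$, so that the tableau cannot pin them down.

**Theorem 1 (Excluded middle with large labels).** *Let $k\ge1$ and let $\mathcal T$ be a closed free tableau for $\theta$. Assume that the root label, and every set of fresh indices introduced for $\Box\psi$, has at least $13k^3$ elements. Then $\mathcal T$ has at least $\exp_2(k)$ branches.*

*Proof.* We walk from the root of $\mathcal T$ and choose an alternative at each rule application. At certain steps, called *free*, two alternatives are permitted. A *play* is such a walk with fewer than $2^k$ free steps. We show that every play is open and that the prescribed choices are always available. As $\mathcal T$ is finite and closed, every walk then continues until it has made $2^k$ free steps. This gives $\exp_2(k)$ different branches.

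*Bookkeeping.* Put $s:=6k^3$ and fix a set $C$ of $2s+1$ indices of the root label, called *columns*. A set of fresh indices introduced for $\Box\psi$ is a *row*. Its elements are *cells*, and the column of a cell is its predecessor. Each row will meet exactly $s$ columns and will be introduced at a free step. We number the rows $1,2,\dots$ in order of introduction, so that all numbers are below $2^k$.

A cell is *blank* when introduced. It may later become *active*, and an active cell may later be *colored* $q$ or $r$. A colored cell is no longer active and keeps its color. Between steps, each row has exactly $2k$ active cells, which form its *block*. Some $k$-element subsets of blocks will be declared *forbidden*, at most one for each free step.

Let $2^{e(v)}$ be the largest power of two that divides $v$. Directly after row $v$ is introduced we carry out *stage $v$*, which *renews* the rows $l$ with $v-2^{e(v)}<l\le v$ as follows.

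**(a)** In each of these rows other than row $v$, choose a $k$-element subset $Q$ of the block $A$ that is not forbidden. One exists because $\binom{2k}{k}\ge2^k$. Color $Q$ with $q$ and $A\setminus Q$ with $r$.

**(b)** Activate $2k$ blank cells in each of these rows, in such a way that all cells activated at this stage lie in at most $6k^2$ columns.

*Choices.* The rule ($\Diamond$) has only one alternative. For the other premises we proceed as follows.

1. For the root, take the alternative whose label contains more than $s$ columns.
2. For $X:\Box\psi$, the step is free. Permit two functions $g$ whose ranges are different $s$-element subsets of $X\cap C$.
3. For $X:\psi$, the label $X$ is a row. Let $A$ be its block, and let the alternatives be $Y:\Box p\vee\Diamond q$ and $X\setminus Y:\Diamond r$. Go left if $|Y\cap A|>k$ and right if $|Y\cap A|<k$. If $|Y\cap A|=k$, the step is free and $Y\cap A$ becomes forbidden.
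4. For $X:\Box p\vee\Diamond q$, go left if the label of $\Box p$ contains a nonblank cell, and right otherwise.
5. For $X:\psi^\bot$, go right if $X$ contains a cell colored $r$, and left otherwise. For $X:\Diamond\neg p\wedge\Box\neg q$, go right if $X$ contains a cell colored $q$, and left otherwise.
6. For $X:\Box p$, $X:\Box\neg q$ and $X:\Box\neg r$, take a constant function $g$ whose value is a cell that is nonblank, colored $q$, or colored $r$, respectively. At the fresh indices, declare $q$ true in the second case and $r$ true in the third. In all other cases $p$, $q$ and $r$ are declared false there.
7. For $X:\ell$ with $\ell$ a literal, take an index at which $\ell$ is false.

*Claim 1.* Part (b) of a stage can always be carried out.

*Claim 2.* Suppose that, at some moment between steps, a set $X$ of cells meets more than $s$ columns and contains no colored cell. Then some cell of $X$ is still blank at the end of the play.

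*Claim 3.* At the end of a play, every $X:\chi$ on it has the following property.

| $\chi$ | $X$ contains |
|---|---|
| $\Box p\vee\Diamond q$ or $\Diamond q$ | a cell not colored $q$ |
| $\Diamond r$ | a cell not colored $r$ |
| $\Diamond\neg p$ | a blank cell |
| $\Box p$ | a nonblank cell |
| $\Box\neg q$ | a cell colored $q$ |
| $\Box\neg r$ | a cell colored $r$ |
| a literal | an index at which $\chi$ is false |

By induction on the length of a play, Claims 1 and 3 show that the stages and choices 6 and 7 are always available. Claim 3 also excludes a clash of literals and shows that the labels of the listed formulas are nonempty. The remaining labels are nonempty by choices 1, 2 and 5. Hence every play is open, and it remains to prove the claims.

Distinct odd multiples of $2^e$ differ by at least $2^{e+1}$, and $e(v)<k$ for every stage $v$. Consequently,
$$\text{for each integer } l,\text{ at most } k \text{ stages } v \text{ satisfy } |v-l|<2^{e(v)}. \tag{1}$$

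*Proof of Claim 1.* By (1), a row is renewed at most $k$ times, so it never has more than $2k^2$ nonblank cells. Its blank cells thus meet at least $s-2k^2\ge4k^3\ge|C|/4$ columns. By averaging, for any set of rows there is a column in which at least a quarter of them have a blank cell. Activate one such cell in each of those rows, and repeat with the remaining rows. Since $2^k(3/4)^{3k}<1$, at most $3k$ columns are needed to give every renewed row one new active cell. Doing this $2k$ times uses at most $6k^2$ columns.

*Proof of Claim 2.* Let $u$ be the number of rows at the given moment. Consider a cell of $X$ that is nonblank at the end of the play. Let $l\le u$ be its row and $v$ the stage at which it was activated. We show that $|v-u|<2^{e(v)}$.

If $v\ge u$, this follows from $v-2^{e(v)}<l\le u$. Suppose that $v<u$. The number $v':=v+2^{e(v)}$ is divisible by $2^{e(v)+1}$, so stage $v'$ renews every row that stage $v$ renews. Our cell was not colored after stage $u$, and hence $v'>u$, as required.

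By (1) and (b), the cells of $X$ that are nonblank at the end lie in at most $k\cdot6k^2=s$ columns. But $X$ meets more than $s$ columns.

*Proof of Claim 3.* For the three $\Box$-formulas, the claim follows from choices 4 and 5.

Consider a step governed by choice 3, with row $X$, block $A$ and chosen subset $Y$. Let $Q$ be the set of cells of $A$ that are colored $q$ at the end of the play. If $A$ is still active then, let $Q$ be any $k$-element subset of $A$ that is not forbidden. In both cases no cell of $A\setminus Q$ is colored $q$, no cell of $Q$ is colored $r$, and $Q\ne Y\cap A$.

If we went right, then $|Y\cap A|\le k$. So $X\setminus Y$ meets $Q$, which proves the claim for $\Diamond r$. If we went left, then $|Y\cap A|\ge k$. So $Y$ contains a cell of $A\setminus Q$, which proves the claim for $\Box p\vee\Diamond q$. That cell is nonblank from this step on. Whenever choice 4 later goes right for $Y:\Box p\vee\Diamond q$, the cell therefore lies in the label of $\Diamond q$. This proves the claim for $\Diamond q$.

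A formula $X:\Diamond\neg p$ arises by going left twice from $X:\psi^\bot$. Colors are permanent, so $X$ contained no colored cell at the first of these two steps. The formula $X:\psi^\bot$ was produced by ($\Diamond$) from a label containing more than $s$ columns, so $X$ meets more than $s$ columns. Claim 2 now provides a blank cell.

For literals produced by ($\Box$) or (Prop), the claim follows from choices 6 and 7. By choice 6, blank cells have no successors, $q$ is true only at successors of cells colored $q$, and likewise for $r$. Hence ($\Diamond$) is never applicable to $X:\Diamond\neg p$. When it is applied to $X:\Diamond q$ or $X:\Diamond r$, the resulting label contains an index at which the literal is false. ∎

### 3.3 Matching lower bounds

To apply Theorem 1, we raise the rank of $\theta$ without making it easier to prove.

**Definition 2.** Let $\varphi\in\mathcal{ML}$ not contain the proposition symbol $z$. A *padding* of $\varphi$ is obtained by replacing, from the inside out, some occurrences $\chi$ of subformulas by $\chi\wedge\eta$ or by $\chi\vee(z\wedge\eta)$. The formulas $\eta\in\mathcal L$ are arbitrary.

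**Lemma 5.** *Every closed free tableau for a padding of $\varphi$ yields a closed free tableau for $\varphi$ with the same root label and no more branches. Each application of ($\Box$) in the latter comes from an application to the corresponding occurrence in the former, with the same fresh indices.*

*Proof.* Trace each formula back to the occurrence it comes from. At a rule applied to an inserted conjunction, keep only the left alternative. At a rule applied to an inserted disjunction, keep only the right alternative if its label is nonempty, and only the left one otherwise. At (Prop) applied to $z$, keep any one alternative.

Apart from paddings of subformulas of $\varphi$, the only labeled formulas on the remaining branches are $X:z\wedge\eta$ and $X:z$ with $X\neq\emptyset$. These take no part in closing a branch. Delete them, and erase the padding from the other formulas. Each remaining application becomes an application of the same rule or a repetition of its premise. Omit the repetitions, and make no further applications on a branch once it is closed. ∎

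For $m\ge1$, define
$$\eta_m:=\begin{cases}\Diamond\,\mathrm{dep}(x_1,\dots,x_m,x_0)&\text{for }\mathcal{MDL}\text{ and }\mathcal{EMDL},\\ \bigvee_{i=1}^m(x_i\sqcup\neg x_i)&\text{for }\mathcal{ML}(\sqcup),\end{cases}$$
$$\theta_m:=\Box\big(\psi\vee(z\wedge\eta_m)\big)\vee\Diamond\psi^\bot .$$
The formula $\theta_m$ is a padding of $\theta$ of modal depth two. It is valid, since every team that satisfies $\psi$ satisfies $\psi\vee(z\wedge\eta_m)$.

Put $t_m:=2^{\mathrm{rk}(\eta_m)}$ and $k_m:=\lfloor(t_m/13)^{1/3}\rfloor$. For $\mathcal{MDL}$ and $\mathcal{EMDL}$ we have $t_m=\exp_2(m)$, and $k_m\ge t_m^{1/4}=\exp_2(m-2)$ when $m\ge4$. For $\mathcal{ML}(\sqcup)$ we have $t_m=2^m$ and $k_m=2^{\Omega(m)}$.

Let $S_{\mathcal L}(n,d)$ be the least $S$ such that every valid $\mathcal L$-formula of length at most $n$ and modal depth at most $d$ has a closed tableau of size at most $S$ in $\mathbf T_{\mathcal L}$.

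**Theorem 2 (Proof size in $\mathbf T_{\mathcal{MDL}}$, $\mathbf T_{\mathcal{EMDL}}$, and $\mathbf T_{\mathcal{ML}(\sqcup)}$).** *There is a constant $c$ such that, for $\mathcal L\in\{\mathcal{MDL},\mathcal{EMDL}\}$ and all sufficiently large $n$,*
$$\exp_3(n-c)\le S_{\mathcal L}(n,d)\le\exp_3(n+c)\quad\text{if } d\le1,$$
$$\exp_4(n-c)\le S_{\mathcal L}(n,d)\le\exp_4(n+c)\quad\text{if } d\ge2 .$$
*For $\mathcal L=\mathcal{ML}(\sqcup)$, the value $S_{\mathcal L}(n,d)$ is $\exp_2(\Theta(n))$ if $d\le1$, and $\exp_3(\Theta(n))$ for each fixed $d\ge2$.*

*Proof.* For the upper bounds, let $\varphi$ be valid, of length $n$ and modal depth $d$. By Lemma 3, every tableau for $\varphi$ has size at most
$$\exp_3\big((d+2)(\mathrm{rk}(\varphi)+1)+\log_2 n+O(1)\big).$$
If $d\le1$, Lemma 4 gives a closed tableau of size $\exp_2(O(\mathrm{rk}(\varphi)+\log n))$. For $\mathcal{ML}(\sqcup)$ we have $\mathrm{rk}(\varphi)\le n$, which suffices. In the other cases, let the dependence atoms of $\varphi$ have $a_1+1,\dots,a_j+1$ arguments. Then $\sum_i(a_i+1)\le n-d$, and so $\mathrm{rk}(\varphi)\le2^{n-d}$. It remains to note that $(d+2)(2^{n-d}+1)\le2^{n+2}$.

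For the lower bounds with $d\ge2$, Lemma 5 and Theorem 1 show that, for large $m$, every closed tableau for $\theta_m$ has at least $\exp_2(k_m)$ branches. For $\mathcal{MDL}$ and $\mathcal{EMDL}$ this is at least $\exp_4(m-2)$, and $|\theta_m|=m+O(1)$. For $\mathcal{ML}(\sqcup)$ it is $\exp_3(\Omega(m))$, and $|\theta_m|=O(m)$.

For $d\le1$, consider a closed free tableau with root $\alpha:p\vee\neg p$. Suppose that some $Y\subseteq\alpha$ is never chosen in ($\vee$), and make $p$ true exactly on $Y$. We can then always follow an alternative whose label falsifies its formula, and we obtain an open branch. Thus all $2^{|\alpha|}$ subsets are chosen, and there are at least $2^{|\alpha|}$ branches. Now apply Lemma 5 to $(p\vee\neg p)\vee(z\wedge\eta)$, where $\eta$ is $\mathrm{dep}(x_1,\dots,x_m,x_0)$ or, for $\mathcal{ML}(\sqcup)$, the formula $\eta_m$. ∎

*Remark.* The lower bounds for $d\ge2$ remain true if (Prop) is extended from literals to all $\mathcal{ML}$-formulas. In addition to the padding in $\theta_m$, replace each of the six literals $\ell$ of $\theta$ by $\ell\vee(z\wedge\mathrm{dep}(z))$, or by $\ell\vee(z\wedge(z\sqcup z))$. The only $\mathcal{ML}$-formulas on the branches kept in Lemma 5 are then literals, so the extended rule adds nothing there.

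## 4 Changing the size of labels

The number $2^{\mathrm{rk}(\varphi)}$ is only an upper estimate of the size of a team needed to falsify $\varphi$. We now consider two ways of replacing it. By Lemmas 2 and 3, all the resulting calculi are terminating and complete. Only soundness constrains the label sizes.

### 4.1 Sizes that depend on the formula being labeled

Let $b$ be any function from $\mathcal L$ to the positive integers. In the calculus $\mathbf T_{\mathcal L}[b]$, a tableau for $\varphi$ has a root label of size $b(\varphi)$, and ($\Box$) introduces $b(\chi)$ indices for $\Box\chi$. We do not require $b$ to be computable.

Following [8, 7], a formula is *$k$-coherent* if every team that falsifies it has a falsifying subteam with at most $k$ elements.

**Lemma 6.** *If $\mathbf T_{\mathcal L}[b]$ is sound, then every $\chi\in\mathcal L$ is $b(\chi)$-coherent.*

*Proof.* Suppose that a team $T$ falsifies $\chi$ while all its subteams of size at most $b(\chi)$ satisfy $\chi$. For $w\in T$, let $\tau_w$ be the conjunction of the resolutions of $\chi$ that are true at $w$. There is at least one such resolution, since $b(\chi)\ge1$. Let $\tau$ be the disjunction of the finitely many formulas $\tau_w$.

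In any model, a team $U$ of at most $b(\chi)$ worlds that satisfy $\tau$ satisfies $\chi$. Indeed, choose for each $u\in U$ a world $w(u)\in T$ such that $u$ satisfies $\tau_{w(u)}$. The team $\{w(u)\mid u\in U\}$ satisfies some resolution of $\chi$, and this resolution is a conjunct of every $\tau_{w(u)}$.

The formula $\Diamond\tau^\bot\vee\Box\chi$ is not valid, as it fails at a new world whose set of successors is $T$. By soundness and termination, some tableau for it has a saturated open branch. Let $\mathrm K$ be a completion of this branch, $\alpha$ the root label, and $Y$ the set of indices in $\alpha$ that satisfy $\Diamond\tau^\bot$.

By Lemma 2, $Y:\Diamond\tau^\bot$ is not on the branch. Hence $\alpha\setminus Y:\Box\chi$ is, and so is some $Z:\chi$ with $Z\subseteq R[\alpha\setminus Y]$ and $|Z|=b(\chi)$. All worlds in $Z$ satisfy $\tau$. Thus $\mathrm K,Z\models\chi$, contrary to Lemma 2. ∎

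Define
$$\varphi_m:=\Box\big(\theta_m\wedge(\neg y\vee\eta_m)\big)\vee\Diamond y .$$
This formula has modal depth three. It is valid because $\theta_m$ and $\Box\neg y\vee\Diamond y$ are. Its length is $2m+O(1)$ for $\mathcal{MDL}$ and $\mathcal{EMDL}$, and $O(m)$ for $\mathcal{ML}(\sqcup)$.

**Theorem 3 (Proof size in $\mathbf T_{\mathcal L}[b]$).** *Assume that $\mathbf T_{\mathcal L}[b]$ is sound. If $\mathcal L\in\{\mathcal{MDL},\mathcal{EMDL}\}$ and $m\ge4$, then every closed tableau for $\varphi_m$ in $\mathbf T_{\mathcal L}[b]$ has at least $\exp_4(m-2)$ branches. For $\mathcal{ML}(\sqcup)$ the corresponding bound is $\exp_3(\Omega(m))$.*

*Proof.* We first construct a team $T$ of size $t_m$ that falsifies $\eta_m$ while all its proper subteams satisfy it.

For $\mathcal{MDL}$ and $\mathcal{EMDL}$, take a world $w_g$ for every $g:\{0,1\}^m\to\{0,1\}$. Give it one successor for each $\vec a\in\{0,1\}^m$, at which $(x_1,\dots,x_m)$ has the value $\vec a$ and $x_0$ has the value $g(\vec a)$. The resolution of $\eta_m$ given by $f$ fails at $w_g$ exactly when $g=1-f$. For $\mathcal{ML}(\sqcup)$, take one world for each assignment to $x_1,\dots,x_m$, and give it one successor. Here the resolutions are the clauses with one literal for each $x_i$.

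In both cases, each resolution fails at exactly one world of $T$, and each world of $T$ falsifies some resolution. So $T$ is as required.

Make $y$ and $z$ true on $T$, and make $p,q,r$ false everywhere. Then $\psi$ and $\neg y$ fail at every world of $T$. Hence the formulas
$$\chi_1:=\psi\vee(z\wedge\eta_m)\quad\text{and}\quad\chi_2:=\theta_m\wedge(\neg y\vee\eta_m)$$
agree with $\eta_m$ on all subteams of $T$. By Lemma 6, $b(\chi_1)\ge t_m$ and $b(\chi_2)\ge t_m$.

Now prune a closed tableau with root $\alpha:\varphi_m$. When ($\vee$) is applied to the root, keep the right alternative if its label is nonempty, and $\alpha:\Box\chi_2$ otherwise. When ($\wedge$) is applied to $\chi_2$, keep the left alternative. When ($\Box$) is applied to $\alpha:\Box\chi_2$, or (Prop) to $y$, keep any one alternative.

The formula $\neg y$ never appears, and the labels of $\Diamond y$ and $y$ are nonempty. So the pruned tree is a single open path until some $\beta:\theta_m$ with $|\beta|=b(\chi_2)$ appears. The rule ($\Box$) is not applied to $\alpha:\Box\chi_2$ a second time. Deleting everything that does not descend from $\beta:\theta_m$ therefore leaves a closed free tableau for $\theta_m$. Its root label and all sets of indices introduced for $\Box\chi_1$ have at least $t_m$ elements. By Lemma 5 and Theorem 1, it has at least $\exp_2(k_m)$ branches whenever $k_m\ge1$. ∎

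### 4.2 Sizes that depend on the root formula

Let $h$ be a function from $\mathcal L$ to the positive integers. In the calculus $\mathbf T_{\mathcal L}\langle h\rangle$, the root label and all sets of fresh indices in a tableau for $\varphi$ have size $h(\varphi)$. Soundness now says nothing about the values of $h$ on valid formulas, so we require that $h$ be easy to determine. Call $h$ *efficient* if the condition $h(\varphi)\ge\exp_2(m)$ is decidable in time polynomial in $|\varphi|+m$. For example, $2^{\mathrm{rk}(\varphi)}$ is efficient.

**Theorem 4 (Proof size in $\mathbf T_{\mathcal L}\langle h\rangle$).** *Let $\mathcal L\in\{\mathcal{MDL},\mathcal{EMDL}\}$. If $h$ is efficient and $\mathbf T_{\mathcal L}\langle h\rangle$ is sound, then there are arbitrarily long valid $\mathcal{MDL}$-formulas $\varphi$ all of whose closed tableaus in $\mathbf T_{\mathcal L}\langle h\rangle$ have $\exp_4\big(\Omega(\sqrt{|\varphi|})\big)$ branches.*

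*Proof.* We force a binary tree in the usual way (cf. [9]). Put
$$\tau_m:=\bigwedge_{i=1}^m\Box^{i-1}\big(\Diamond\Box^{m-i}x_i\wedge\Diamond\Box^{m-i}\neg x_i\big),\qquad \xi_m:=\tau_m^\bot\vee\Diamond^m\mathrm{dep}(x_1,\dots,x_m,x_0).$$
The resolution of $\xi_m$ given by $f$ fails at a world $w$ iff $w$ satisfies $\tau_m$ and $x_0\ne f(x_1,\dots,x_m)$ holds at all worlds $m$ steps from $w$. The formula $\tau_m$ forces every assignment to $x_1,\dots,x_m$ to occur among those worlds. Hence $w$ falsifies at most one resolution, and every team that falsifies $\xi_m$ has at least $\exp_2(m)$ elements. On the other hand, each resolution fails at the root of a suitably valued full binary tree of height $m$, whatever the valuation at the root.

For an $\mathcal{MDL}$-formula $\chi$ without modalities, put $m:=|\chi|$ and $\chi^*:=\theta\wedge(\chi\vee\xi_m)$. Then $\chi^*$ is a padding of $\theta$ of length $O(m^2)$, and it is valid if $\chi$ is.

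Suppose that $\chi$ is not valid. Every resolution of $\chi$ is then falsified by some assignment, which we may place at the root of any of the above trees. So no resolution of $\chi\vee\xi_m$ is valid, and $\chi^*$ is not valid. By soundness and Lemma 2, some team of size $h(\chi^*)$ falsifies $\chi^*$. This team falsifies $\xi_m$, and hence $h(\chi^*)\ge\exp_2(m)$.

If $h(\chi^*)<\exp_2(|\chi|)$ held for all sufficiently long valid $\chi$, we could therefore decide the validity of modality-free $\mathcal{MDL}$-formulas in polynomial time. This problem is NEXPTIME-complete [15], so that would contradict the time hierarchy theorem. Thus $h(\chi^*)\ge\exp_2(m)$ for arbitrarily long valid $\chi$. By Lemma 5 and Theorem 1, every closed tableau for such a $\chi^*$ with $m\ge4$ has at least $\exp_4(m-2)$ branches. ∎

## 5 Conclusion

We showed that the smallest closed tableaus in $\mathbf T_{\mathcal{MDL}}$ and $\mathbf T_{\mathcal{EMDL}}$ have worst-case size $\exp_4(n\pm O(1))$, and that modal depth two is exactly where the fourth exponential appears. For $\mathcal{ML}(\sqcup)$ of fixed modal depth, the same threshold occurs one exponential lower. For $\mathcal{MDL}$ and $\mathcal{EMDL}$, neither of the two kinds of changes to the label sizes studied in Section 4 removes the fourth exponential. The lower bounds concern these cut-free rules, and we have not considered calculi with cut.
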